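# Limits of Restricted Isometry for Low-Rank Sketches of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph with $s$ edges on $p$ nodes can be learned from $O(s\log p)$ random cuts because the $\ell_1$ norm of its sketch is comparable to the $\ell_2$ norm of its weights. We determine how far $\ell_2$ can be replaced by $\ell_q$, $1\le q<2$, when each coordinate of the sketch combines boundedly many cuts or, more generally, has bounded rank. Scale the sketch so that each unit edge contributes at most one in $\ell_1$. For every $q>1$, we construct $O_q(s\log p)$ cuts for which the $\ell_q$ error is at most a constant times the $\ell_1$ norm of the noise on the sketch. For $s\le p/2$ we prove two limits. First, at $q=1$, restricted isometry with a fixed non-integer distortion $D>1$ takes $s^{1+1/\lfloor D\rfloor}$ cuts, up to a factor $O_D(\log p)$. Second, for $1<q<2$, the best two-sided distortion attainable with any number of real measurements of rank at most $r\ge2$ is $\Theta_q((1+\log s/\log r)^{1/q})$. Neither limit exists for unrestricted linear sketches.**

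***Index Terms*—Graph sketching, cut queries, restricted isometry, lower bounds.**

## I. Introduction

Large networks are often observed only through aggregates, such as the total weight crossing a cut. When few edges change between two observations, few aggregates suffice to identify the change [2].

Hegde [1] gave a linearly convergent sub-gradient method for this task, using $O(s\log p)$ random cuts. Its analysis rests on a mixed-norm restricted isometry property (RIP) from [3], and its stated error under noise $e$ is $\|\hat z-z\|_2\le C\|e\|_1$.

Unrestricted linear sketches of the same size do better. Expanders preserve the $\ell_1$ norm of sparse vectors almost exactly [4], which upgrades the error bound to $\ell_1$. For $1<q<2$, Friedland and Guédon [5] map sparse vectors from $\ell_q$ into $\ell_1$ with constant distortion. We ask how much of this survives for cuts.

### A. Setup

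A graph on $p$ nodes is a vector $z=(z_{ij})_{i<j}$ of real weights. Its cut at a node set $S$ has value $c_S$. A *sketch* is a linear map with finitely many coordinates
$$\mathcal A(z)_t=\sum_{i<j}M_t(i,j)\,z_{ij},$$
where each $M_t$ is symmetric. It has *rank* $r$ if every $M_t$ has rank at most $r$. Its *size* $n$ is the dimension of the span of its coordinate functionals.

A cut has rank at most two. So if we query $n$ cuts and each coordinate is a linear combination of at most $r/2$ of them, then the sketch has rank $r$ and size at most $n$, however often cuts are reused. The analysis in [1] uses differences of two cuts.

We say that $\mathcal A$ has *RIP-$(\ell_q,\ell_1)$ with distortion $D$* if, for some $\alpha>0$ and all $s$-sparse $z$,
$$\alpha\|z\|_q\le\|\mathcal A(z)\|_1\le D\alpha\|z\|_q. \tag{1}$$
The property used in [1] is the case $q=2$.

Noise bounds require a choice of scale. Following [4], call $\mathcal A$ *normalized* if $\|\mathcal A(z)\|_1\le\|z\|_1$ for all $z$. The sketch of [1] is normalized once $D\alpha=1$. We observe $y=\mathcal A(z)+e$, so noise is measured after combining and scaling. We seek a decoder with
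$$\|\hat z-z\|_q\le C\|e\|_1\quad\text{for all $s$-sparse $z$ and all $e$}. \tag{2}$$
There are two questions.

1) *Recovery*: for which $q$ can a normalized sketch of $O(s\log p)$ cuts achieve (2)?
2) *Isometry*: for which $q$ can (1) hold with constant distortion, and at what size?

At bounded rank, recovery extends to every $q>1$ and fails at $q=1$. Isometry is impossible at any size for $1<q<2$. It returns at $q=1$, at a polynomial cost whose exponent drops each time $D$ passes an integer.

### B. Techniques

Our hard instances are complete bipartite graphs $K_{a,b}$ with random signs, ranging from stars to square blocks. A measurement responds efficiently to such a graph only through entries that dominate both their row and their column in a random $a\times b$ submatrix. We show that a low-rank matrix has few such entries. In a small sketch, different aspect ratios must therefore be served by essentially disjoint entries, and serving $k+1$ ratios costs a factor $k+1$.

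The cut constructions sample two node sets at unequal rates, with one pair of rates for each range of aspect ratios.

### C. Polynomial neural networks

As noted in [1], a two-layer network with quadratic activations computes $x^\top Wx$, a rank-one measurement of $W$. Our lower bounds therefore also apply to learning a sparse $W$ with zero diagonal, for every fixed choice of real training inputs and sample weights.

## II. Bounds and Analysis

### A. Basics

For an index set $H$, we write $z_H$ for the restriction of $z$ to $H$. Matrix norms are entrywise. We use Khintchine's inequality [7]: for independent uniform signs $\xi_j$,
$$\|g\|_2/\sqrt2\le\mathbb E\Big|\sum_j\xi_jg_j\Big|\le\|g\|_2. \tag{3}$$
For $Y\ge0$, Hölder's inequality gives
$$(\mathbb EY)^3\le(\mathbb E\sqrt Y)^2\,\mathbb EY^2. \tag{4}$$
For disjoint node sets $S,T$, the total weight between them is
$$z(S,T)=\tfrac12(c_S+c_T-c_{S\cup T}). \tag{5}$$

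### B. Main results

**Theorem 1:** Let $1<q<2$ and $1\le s\le\binom p2$. There is a normalized sketch of $O_q(s\log p)$ non-adaptive cuts, with four cuts per coordinate, for which a linear program achieves (2) with $C=O_q(1)$.

**Theorem 2:** Let $1\le s\le p/2$, let $k\ge1$ be an integer, and let $0<\delta<1$.

(a) Every sketch of size $n$ and rank $r$ having RIP-$(\ell_1,\ell_1)$ with distortion at most $(1-\delta)(k+1)$ satisfies
$$rn\ge c\,(\delta/k)^{10}\,s^{1+1/k},$$
where $c>0$ is absolute.

(b) There is a normalized sketch of $O(k^2\delta^{-7}s^{1+1/k}\log p)$ non-adaptive cuts, with three cuts per coordinate, having RIP-$(\ell_1,\ell_1)$ with distortion $(1+\delta)k$. For this sketch, a linear program achieves (2) with $q=1$ and $C=O(k)$.

At bounded rank, and up to a logarithm, a fixed distortion in $(1,2)$ thus costs $s^2$ cuts, one in $(2,3)$ costs $s^{3/2}$, one in $(3,4)$ costs $s^{4/3}$, and so on.

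Part (a) limits every decoder. A decoder satisfying (2) maps $0$ to $0$, so taking $e=-\mathcal A(z)$ gives $\|z\|_q\le C\|\mathcal A(z)\|_1$. For $q=1$ and a normalized sketch, this is (1) with $D=C$. Taking $\delta=1/2$ and $k=\lceil2C\rceil$ shows that size $s\,\mathrm{polylog}\,p$ and bounded rank force
$$C=\Omega(\log s/\log\log p).$$
Part (b) attains $C=O(1+\log s/\log\log p)$ with $s\,\mathrm{polylog}\,p$ cuts.

**Theorem 3:** Let $1<q<2$, $1\le s\le p/2$ and $r\ge2$. The infimal distortion in RIP-$(\ell_q,\ell_1)$, over sketches of rank $r$ and arbitrary size, is
$$\Theta_q\Big(\big(1+\log s/\log r\big)^{1/q}\Big).$$

The lower bound in Theorem 3 covers cut sketches. Its matching construction uses real-valued bilinear measurements.

### C. Prominent entries

**Lemma 4:** Let $g\in\mathbb R^d$, let $B$ be a uniform $b$-subset of $[d]$, and put $\theta=\mathbb E\|g_B\|_2$. Then:

(i) $\frac bd\sum_{|g_j|\le\theta}g_j^2\le2\theta^2$;

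(ii) if $|g_j|>\theta$, then $\mathbb E\big[g_j^2/\|g_B\|_2^2\,\big|\,j\in B\big]\ge\frac12$;

(iii) $\frac bd\sum_{|g_j|>\theta}|g_j|\le2\theta$.

*Proof.* Let $Y=\sum_{j\in B,\,|g_j|\le\theta}g_j^2$ and $\mu=\mathbb EY$. Membership events are negatively correlated, so $\mathbb EY^2\le\theta^2\mu+\mu^2$. By (4), $\mu^3\le\theta^2(\theta^2\mu+\mu^2)$, which gives (i).

Given $j\in B$, the set $B\setminus\{j\}$ can be coupled inside an unconditioned uniform $b$-subset: delete $j$ if it is present, and a random element otherwise. So $x=\|g_{B\setminus\{j\}}\|_2/|g_j|$ has conditional mean at most one. Now (ii) follows from $1/(1+x^2)\ge1-x/2$.

Finally, $\theta=\frac bd\sum_{g_j\ne0}|g_j|\,\mathbb E\big[|g_j|/\|g_B\|_2\,\big|\,j\in B\big]$. The ratio inside is at least its square, so (ii) gives (iii). ∎

For the lower bounds, fix two disjoint sets of $m=\lfloor p/2\rfloor\ge s$ nodes and use only edges between them. Each measurement becomes an $m\times m$ matrix $M$ of rank at most $r$. Write $\operatorname{av}$ for the average over its entries. The *density* of a set $F$ of entries is $\operatorname{av}1_F$.

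Let $A$ and $B$ be independent uniform sets of $a$ rows and $b$ columns, and define
$$N_M(a,b;F)=\mathbb E\|M_{(A\times B)\cap F}\|_2.$$
We omit $F$ when it contains all entries. Comparison with the $\ell_1$ norm and Jensen's inequality give
$$N_M(a,b;F)\le\min\Big\{ab\operatorname{av}(|M|1_F),\ \sqrt{ab\operatorname{av}(|M|^21_F)}\Big\}. \tag{6}$$

Call an entry $(i,j)$ *$(a,b)$-prominent* if
$$|M_{ij}|>\mathbb E\|M_{\{i\}\times B}\|_2\quad\text{and}\quad|M_{ij}|>\mathbb E\|M_{A\times\{j\}}\|_2.$$
Let $P_M(a,b)$ be the set of these entries. The first threshold is nondecreasing in $b$ and the second in $a$. Hence
$$P_M(a,b)\cap P_M(a',b')=P_M(\max(a,a'),\max(b,b')). \tag{7}$$
Moreover, along a sequence with $a$ nondecreasing and $b$ nonincreasing, each entry is prominent on an interval of indices.

**Lemma 5:** The density of $P_M(a,b)$ is at most $4r/(ab)$.

*Proof.* Let $X=M_{A\times B}$, and let $\Pi$ be the orthogonal projection onto its row space. Cauchy–Schwarz gives $X_{ij}^2\le\|X_{i\cdot}\|_2^2\,\Pi_{jj}$. Therefore
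$$\sum_{X_{ij}\ne0}\frac{X_{ij}^2}{\|X_{i\cdot}\|_2^2}\cdot\frac{X_{ij}^2}{\|X_{\cdot j}\|_2^2}\le\sum_j\Pi_{jj}\le r.$$
Given $(i,j)\in A\times B$, the first factor depends only on $B$ and the second only on $A$. By Lemma 4(ii), each prominent entry contributes at least $ab/(4m^2)$ to the expectation of the sum. ∎

**Lemma 6:** For an integer $K\ge1$ with $Ka,Kb\le m$,
$$N_M\big(Ka,Kb;P_M(a,b)^c\big)\le\sqrt{2K}\,\big(N_M(Ka,b)+N_M(a,Kb)\big).$$

*Proof.* Put $\theta_i=\mathbb E\|M_{\{i\}\times B}\|_2$ with $|B|=b$, and let $F=\{(i,j):|M_{ij}|\le\theta_i\}$. Fix a set $A'$ of $Ka$ rows, and let $B'$ be a uniform set of $Kb$ columns. Jensen's inequality, Lemma 4(i) and convexity of the norm give
$$\mathbb E\|M_{(A'\times B')\cap F}\|_2\le\Big(2K\sum_{i\in A'}\theta_i^2\Big)^{1/2}\le\sqrt{2K}\;\mathbb E\|M_{A'\times B}\|_2.$$
Average over $A'$. Entries that fail the second prominence condition are handled symmetrically. ∎

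### D. Proof of the lower bounds

*Proof of Theorem 2(a).* Rescale so that $\|z\|_1/D\le\|\mathcal A(z)\|_1\le\|z\|_1$ for $s$-sparse $z$, where $D\le(1-\delta)(k+1)$. Testing single edges gives
$$\sum_t\operatorname{av}|M_t|\le1. \tag{8}$$

We first discard a few edges. Take an Auerbach basis of the span of the $M_t$, normed by $\operatorname{av}|\cdot|$. This is a basis of unit vectors in which the coefficients of any vector are bounded by its norm. Let $\lambda$ be the entrywise sum of the absolute values of the basis vectors. Then $\operatorname{av}\lambda\le n$, and $|M_t|\le\lambda\operatorname{av}|M_t|$ entrywise. The set $G=\{\lambda\le3n/\delta\}$ has density at least $1-\delta/3$, and
$$|M_t|\le(3n/\delta)\operatorname{av}|M_t|\quad\text{on $G$, for every $t$}. \tag{9}$$

Put $K=\lceil72(k+1)^2/\delta^2\rceil$ and $\sigma=s/K^2$. If $\sigma<1$, then $s^{1+1/k}\le K^4$ and the claim follows from $rn\ge1$. Otherwise, for $0\le l\le k$, define
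$$a_l=\lfloor\sigma^{l/k}\rfloor,\qquad b_l=\lfloor\sigma^{1-l/k}\rfloor,\qquad P_{t,l}=P_{M_t}(a_l,b_l).$$

Choose uniform sets $A,B$ of sizes $Ka_l,Kb_l$, and let $z$ have independent signs on $(A\times B)\cap G$. This graph is $s$-sparse, and $\mathbb E\|z\|_1\ge(1-\delta/3)K^2a_lb_l$. By (3),
$$\mathbb E\|\mathcal A(z)\|_1\le\sum_tN_{M_t}(Ka_l,Kb_l;G).$$
Bound the prominent entries by (6), and the others by Lemma 6, (6) and (8). Dividing by $K^2a_lb_l$ gives
$$\frac{1-\delta/3}{D}\le\sum_t\operatorname{av}\big(|M_t|1_{G\cap P_{t,l}}\big)+\sqrt{8/K}. \tag{10}$$

The interval property and (7) give
$$\sum_{l=0}^k1_{P_{t,l}}\le1+\sum_{l=0}^{k-1}1_{P_{M_t}(a_{l+1},b_l)}.$$
Since $a_{l+1}b_l\ge\sigma^{1+1/k}/4$, Lemma 5 bounds the density of each set on the right by $16r\sigma^{-1-1/k}$. Sum (10) over $l$, using (8) and (9):
$$1+\frac{2\delta}3\le\frac{1-\delta/3}{1-\delta}\le1+\frac{48krn}{\delta\sigma^{1+1/k}}+\frac\delta3.$$
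Thus $rn\ge\delta^2s^{1+1/k}/(144kK^4)$, which implies the claim. ∎

*Proof of the lower bound in Theorem 3.* Here $\lesssim$ hides constants depending only on $q$. Scale (1) so that $\alpha=1$. Fix an integer $K$ with $\sqrt{2K}\le K^{1/q}/4$, which is possible because $q<2$. Put
$$L=\lfloor\tfrac13\log_Ks\rfloor,\qquad h_0=\lceil2\log_Kr\rceil.$$
If $h_0>L$, then $\log s\lesssim\log r$ and $D\ge1$ suffices. So assume $1\le h_0\le L$. We show that $D\gtrsim(L/h_0)^{1/q}$.

*Step 1: splitting the measurements.* For every $0<\sigma\le s$ we can write $M_t=M_t'+M_t''$ with
$$\sum_t\operatorname{av}|M_t'|\lesssim D\sigma^{1/q-1},\qquad\sum_t\big(\operatorname{av}|M_t''|^2\big)^{1/2}\lesssim D\sigma^{1/q-1/2}. \tag{11}$$
For $\sigma<1$, take $M_t''=0$ and test single edges. For $\sigma\ge1$, let $H$ be a uniform set of $\lfloor\sigma\rfloor$ entries, and put $\theta_t=\mathbb E\|(M_t)_H\|_2$. Testing random signs on $H$ gives $\sum_t\theta_t\le\sqrt2D\sigma^{1/q}$ by (3). Let $M_t'$ consist of the entries larger than $\theta_t$ in magnitude, and apply Lemma 4(i) and (iii).

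If sets $F_t$ have density at most $\rho$, where $\rho\ge1/s$, then (11) with $\sigma=1/\rho$ and Cauchy–Schwarz give
$$\sum_t\operatorname{av}(|M_t|1_{F_t})\lesssim D\rho^{1-1/q}. \tag{12}$$

*Step 2: prominent entries must contribute.* Define
$$\nu(j,l)=K^{-(j+l)/q}\sum_tN_{M_t}(K^j,K^l).$$
By (1) and (3), $1\le\nu(j,l)\le\sqrt2D$ for $0\le j,l\le L$. For $j,l\ge1$, define $\phi(j,l)$ in the same way, with $M_t$ restricted to $P_{M_t}(K^{j-1},K^{l-1})$. Lemma 6 gives
$$\nu(j,l)\le\tfrac14\nu(j-1,l)+\tfrac14\nu(j,l-1)+\phi(j,l).$$
Sum over $1\le j,l\le L$ and move the interior $\nu$ terms to the left. This yields
$$L^2/2\le LD+\sum_{j,l=1}^L\phi(j,l). \tag{13}$$

*Step 3: bounding one diagonal.* Fix $2\le u\le2L$ and consider the pairs in (13) with $j+l=u$. For each entry, let $\chi_t$ count the pairs for which it lies in $P_{M_t}(K^{j-1},K^{l-1})$. Then $\chi_t\le L$.

An entry with $\chi_t>h$ is prominent at two indices $j$ and $j+h$. By (7) and Lemma 5, the set $\{\chi_t>h\}$ has density at most
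$$\rho_h=4rLK^{2-u-h}.$$
For $h_0\le h<L$, we have $\rho_h\ge1/s$ and $\rho_h\lesssim LK^{-u-h/2}$.

We split $K^{u/q}\sum_{j+l=u}\phi(j,l)$ into three contributions. By (6), (12) and $q>1$, the entries with $\chi_t>h_0$ contribute at most
$$K^u\sum_{h=h_0}^{L-1}(h+1)\sum_t\operatorname{av}\big(|M_t|1_{\chi_t>h}\big)\lesssim DK^{u/q}L^{1-1/q}.$$
On the remaining entries, use (11) with $\sigma=K^uh_0/L\le s$. By (6), the parts $M_t'$ contribute at most
$$K^uh_0\sum_t\operatorname{av}|M_t'|\lesssim DL\sigma^{1/q}.$$
By (6) and Cauchy–Schwarz over the at most $L$ pairs, the parts $M_t''$ contribute at most
$$\sum_t\big(LK^uh_0\operatorname{av}|M_t''|^2\big)^{1/2}\lesssim DL\sigma^{1/q}.$$

Hence $\sum_{j+l=u}\phi(j,l)\lesssim DL(h_0/L)^{1/q}$. Summing over $u$ in (13) gives $1\lesssim D/L+D(h_0/L)^{1/q}$. The second term dominates, which proves the bound. ∎

### E. Proof of the upper bounds

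We need two standard tools.

**Lemma 7:** Let $X$ be a random vector indexed by node pairs, with entries in $\{0,\pm1\}$, each nonzero with probability at most $\rho$. If $n\rho\ge\log p$, there are realizations $X_1,\dots,X_n$ such that, for all $z$,
$$\Big|\frac1n\sum_t|\langle X_t,z\rangle|-\mathbb E|\langle X,z\rangle|\Big|\le C_0\sqrt{\frac{\rho\log p}n}\,\|z\|_1,$$
where $C_0$ is absolute.

*Proof.* Take independent copies of $X$. By symmetrization and contraction [8], the expected supremum of the left side over $\|z\|_1\le1$ is at most $\frac4n\mathbb E\|\sum_t\xi_tX_t\|_\infty$. Bernstein's inequality bounds the last expectation by $O(\sqrt{n\rho\log p}+\log p)$. ∎

**Lemma 8:** Suppose that, for all $h$ and all $|H|\le s$,
$$\|h_H\|_q\le\tfrac7{15}s^{1/q-1}\|h\|_1+\Gamma\|\mathcal A(h)\|_1. \tag{14}$$
Put $\lambda=3\Gamma s^{1-1/q}$. Then any minimizer $\hat z$ of $\|x\|_1+\lambda\|y-\mathcal A(x)\|_1$ satisfies (2) with $C=O(\Gamma)$.

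*Proof.* Let $h=\hat z-z$ and $H=\operatorname{supp}z$. Optimality gives
$$\|h\|_1-2\|h_H\|_1+\lambda\|\mathcal A(h)\|_1\le2\lambda\|e\|_1.$$
By Hölder's inequality and (14), the left side is at least $\frac1{15}\|h\|_1+\frac\lambda3\|\mathcal A(h)\|_1$. So both terms on the right of (14) are $O(\Gamma)\|e\|_1$. Apply (14) to the $s$ largest entries of $h$. The other entries have $\ell_q$ norm at most $s^{1/q-1}\|h\|_1$. ∎

To *sample at rates $(\pi,\pi')$* means to place each node independently in $S$ with probability $\pi$, in $T$ with probability $\pi'$, and in neither otherwise. An edge is *picked* if it joins $S$ to $T$.

*Proof of Theorem 2(b).* Put $\epsilon=\delta/15$ and $\sigma=s/\epsilon$. Choose $l\in[k]$ uniformly and sample at rates
$$\pi=\epsilon^2\sigma^{(l-1)/k-1},\qquad\pi'=\epsilon\sigma^{-l/k}.$$
Let $X$ indicate the picked edges. Then $\langle X,z\rangle=z(S,T)$, which takes three cuts by (5). Each edge is picked with probability $\rho=2\epsilon^3\sigma^{-1-1/k}$.

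Let $\|z\|_1=1$, $w_{ij}=|z_{ij}|$ and $d_i=\sum_jw_{ij}$. For a picked edge $f$, let $I_f$ be the total $w$-weight of the other picked edges. Then
$$|z(S,T)|\ge\sum_{f\text{ picked}}(w_f-I_f)_+, \tag{15}$$
because at most one summand is positive. Given $l$, $i\in S$ and $j\in T$, the mean of $I_{ij}$ is at most $\pi'd_i+\pi d_j+\rho$.

Call an edge *good* if $w_{ij}\ge1/\sigma$ and $w_{ij}\ge\epsilon d_id_j$. Since $\sum_id_i=2$, the good edges have total weight at least $\|z_H\|_1-3\epsilon$ for every $|H|\le s$.

For either orientation $(i,j)$ of a good edge, some $l\in[k]$ satisfies $\sigma^{(l-1)/k}\le d_i/w_{ij}\le\sigma^{l/k}$. For this $l$,
$$\frac{d_j}{w_{ij}}=\frac{d_id_j}{w_{ij}}\cdot\frac1{w_{ij}}\cdot\frac{w_{ij}}{d_i}\le\epsilon^{-1}\sigma^{1-(l-1)/k}.$$
So each of $\pi'd_i$, $\pi d_j$ and $\rho$ is at most $\epsilon w_{ij}$. This orientation therefore contributes at least $\frac\rho{2k}(1-3\epsilon)w_{ij}$ to the expectation of (15). It follows that
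$$\frac{\|z_H\|_1-6\epsilon}k\le\frac{\mathbb E|\langle X,z\rangle|}\rho\le1.$$

Apply Lemma 7 with $n=O(k^2\epsilon^{-2}\rho^{-1}\log p)$, so that the deviation is at most $\epsilon\rho/k$. Set $\mathcal A(z)_t=\langle X_t,z\rangle/((1+\epsilon)n\rho)$. This sketch is normalized, and for all $z$ and $|H|\le s$,
$$\|z_H\|_1\le7\epsilon\|z\|_1+(1+\epsilon)k\|\mathcal A(z)\|_1.$$
Its distortion is at most $k(1+\epsilon)/(1-7\epsilon)\le(1+\delta)k$, and Lemma 8 supplies the decoder. ∎

*Proof of Theorem 1.* Fix an integer $k$ with $1/(2k)<1-1/q$. For each power of two $\sigma$ with $1\le\sigma\le s$, choose $l\in[k]$ uniformly and sample at rates
$$\pi=\tfrac12\sigma^{l/k-1},\qquad\pi'=\tfrac12\sigma^{-(l-1)/k}.$$
Give the nodes independent signs $\xi_i$. Let $X^\sigma_{ij}=\xi_i\xi_j$ on picked edges and zero elsewhere. Each entry is nonzero with probability $\rho_\sigma=\frac12\sigma^{1/k-1}$. Splitting $S$ and $T$ by sign, (5) gives
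$$\langle X^\sigma,z\rangle=-\tfrac12\sum_{a,b\in\{\pm1\}}ab\,c_{S^a\cup T^b},$$
which takes four cuts.

Let $z^*_\sigma$ be the $\sigma$-th largest magnitude in $z$. We claim that
$$\mathbb E|\langle X^\sigma,z\rangle|\ge\sigma^{1/(2k)}z^*_\sigma/(14k^2). \tag{16}$$
Orient the $\sigma$ largest edges arbitrarily. For some $l$, the nodes with out-degree in $[\sigma^{(l-1)/k},\sigma^{l/k}]$ emit a set $F$ of at least $\sigma/k$ edges. There are at most $\sigma^{1-(l-1)/k}$ such nodes, and this also bounds the in-degrees of $F$.

Condition on this $l$, and let $Y$ count the edges of $F$ directed from $S$ to $T$. Then $\mathbb EY\ge\sigma^{1/k}/(4k)$. Given that one particular edge is counted, the mean of $Y$ is at most
$$1+\pi'\sigma^{l/k}+\pi\sigma^{1-(l-1)/k}+\pi\pi'\sigma\le3\sigma^{1/k}.$$
Thus $\mathbb EY^2\le3\sigma^{1/k}\mathbb EY$, and (4) gives $\mathbb E\sqrt Y\ge\sigma^{1/(2k)}/(7k)$. Apply (3) to the signs on $S$, then convexity of the norm, then (3) to the signs on $T$. This gives $\mathbb E_\xi|\langle X^\sigma,z\rangle|\ge\frac12z_\sigma^*\sqrt Y$. The chosen $l$ has probability $1/k$, so (16) follows.

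Put $\tau=1/q-1/2>0$. For a constant $\Lambda\ge2$ to be chosen, set
$$\omega_\sigma=\sigma^{1/q-1/(2k)},\qquad n_\sigma=\lceil\Lambda(\sigma/s)^\tau s\log p\rceil.$$
Then $n_\sigma\rho_\sigma\ge\log p$ and $\sum_\sigma n_\sigma=O_q(\Lambda s\log p)$. Apply Lemma 7 for each $\sigma$, and let $\mathcal A$ have coordinates $(\omega_\sigma/n_\sigma)\langle X_t^\sigma,z\rangle$. By the choice of $k$,
$$\|\mathcal A(z)\|_1\le(1+C_0)\sum_\sigma\omega_\sigma\rho_\sigma\|z\|_1=O_q(1)\|z\|_1.$$

For $|H|\le s$, splitting into dyadic blocks gives $\|z_H\|_q\le\sum_\sigma\sigma^{1/q}z^*_\sigma$. The total deviation in Lemma 7 is at most $C_0\|z\|_1$ times
$$\sum_\sigma\omega_\sigma\sqrt{\frac{\rho_\sigma\log p}{n_\sigma}}\le\frac{s^{1/q-1}}{\sqrt\Lambda}\sum_\sigma(\sigma/s)^{\tau/2}.$$
Together with (16), this yields
$$\|\mathcal A(z)\|_1\ge\frac{\|z_H\|_q}{14k^2}-O_q(\Lambda^{-1/2})\,s^{1/q-1}\|z\|_1.$$
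For large $\Lambda=\Lambda(q)$, this implies (14). Rescale $\mathcal A$ by a constant to normalize it, and apply Lemma 8. ∎

*Proof of the upper bound in Theorem 3.* Let $W$ be the symmetric adjacency matrix of an $s$-sparse graph, and put $d=\lfloor r/2\rfloor$. Consider the measurement $\sum_{l\le d}u_l^\top Wv_l$, which has rank at most $r$. Take all entries of the $u_l,v_l$ to be independent copies of a standard symmetric $q$-stable variable $\zeta$. Recall [8] that $\sum_jx_j\zeta_j$ has the law of $\|x\|_q\zeta$, and that $\mathbb P(|\zeta|>x)\asymp_q x^{-q}$ for $x\ge1$.

Scale $W$ so that the numbers $w_i=\sum_j|W_{ij}|^q$ sum to one. At most $2s$ of them are nonzero. For these, $(Wv_l)_i=w_i^{1/q}\zeta_{il}$, where the $\zeta_{il}$ are standard stable and, for fixed $i$, independent over $l$. Integrating over the $u_l$ shows that the mean absolute measurement is $\mathbb E|\zeta|\cdot\mathbb EQ^{1/q}\cdot d^{1/q}$, where
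$$Q=\sum_{i,l}(w_i/d)|\zeta_{il}|^q.$$

For $0<\omega\le1$, the tail estimate gives
$$\mathbb E\big[\omega|\zeta|^q;\ \omega|\zeta|^q\le1\big]\lesssim\omega\log(2/\omega),\qquad\mathbb E\big[\omega^{1/q}|\zeta|;\ \omega|\zeta|^q>1\big]\lesssim\omega.$$
Apply Jensen's inequality to the terms of $Q$ that are at most one, and subadditivity of $x^{1/q}$ to the others. The weights $w_i/d$ have entropy at most $\log(2sd)$, so $\mathbb EQ^{1/q}\lesssim\log^{1/q}(2sd)$.

In the other direction, concavity gives $\mathbb EQ^{1/q}\ge\mathbb EY^{1/q}$, where $Y=\frac1d\sum_{l\le d}\min(|\zeta_l|^q,d)$ with independent $\zeta_l$. The tail estimate gives $\mathbb EY\gtrsim\log(2d)$ and $\operatorname{Var}Y\lesssim1$. By the Paley–Zygmund inequality, $\mathbb EY^{1/q}\gtrsim\log^{1/q}(2d)$.

The ratio of the two bounds is $O_q((1+\log s/\log r)^{1/q})$. The measurement is integrable, so the law of large numbers holds uniformly on the finite-dimensional unit sphere. Sufficiently many independent copies therefore form the required sketch. ∎

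## III. Two Examples

*Combining cuts is necessary in Theorem 1.* Suppose that each coordinate of a normalized sketch is a multiple of a single cut, and let $s\le p/2$ be divisible by four. Take nodes $1,2$ and $s/4$ further disjoint pairs $(u,v)$. For each pair, put weight $+1$ on $1u,2v$ and $-1$ on $1v,2u$, and multiply this four-cycle by a random sign.

Each cycle contributes zero to a cut that keeps $1$ and $2$ together, and at most two in magnitude otherwise. By (3) and normalization on the edge $\{1,2\}$, we get $\mathbb E\|\mathcal A(z)\|_1\le\sqrt s$. Hence (2) forces $C\ge s^{1/q-1/2}$, however many cuts are used.

*Low-rank expanders need quadratic size.* Suppose that a sketch has $0/1$ coefficients, each edge appears in exactly $d$ coordinates, and every set $H$ of at most $s$ edges meets at least $(1-\epsilon)d|H|$ coordinates. By [4], it has RIP-$(\ell_1,\ell_1)$ with distortion $1/(1-2\epsilon)$. For fixed $\epsilon<1/4$, bounded rank and $s\le p/2$, Theorem 2(a) forces size $\Omega(s^2)$. Such expanders underlie many fast sparse decoders, but at bounded rank they cannot close the running-time gap raised in [1] while keeping its sample complexity.

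## IV. Related work and discussion

RIP-$(\ell_2,\ell_1)$ for quadratic measurements of sparse matrices is due to Chen, Chi and Goldsmith [3]. The closest work on $\ell_1$ guarantees is that of Dasarathy et al. [6]. They use expansion of tensor-product sketches to recover matrices with few nonzeros in every row and column, and note that their sketches cannot handle arbitrary patterns. Theorem 2 gives the cost of $\ell_1$ isometry on all sparse graphs, hubs included, over all designs of bounded rank.

The RIP lower bounds in [9], [10] concern unrestricted matrices. By [4], [5], no bound of that kind can exceed $O(s\log p)$ for property (1). Jain and Dhillon [11] show that Gaussian rank-one measurements, at near-linear size, fail the usual RIP for low-rank matrices. That result concerns one ensemble and a different signal class. We know of no earlier bound separating all low-rank designs from unrestricted ones for property (1) on sparse matrices.

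Several ingredients are borrowed. Sampling two node sets at a range of unequal rates appears in edge estimation [12]. Inequality (15) is a weighted form of the unique-neighbor argument in [4]. The use of Auerbach bases in (9) is familiar from $\ell_1$ regression [13], and Lemma 8 is the usual robust null space argument [14]. Logarithmic corrections for double stable sums go back to Cambanis, Rosiński and Woyczyński [15]. Theorem 3 shows that no choice of bounded-rank measurements avoids such a correction.

Our lower bounds are non-adaptive and depend on the rank restriction. They do not rule out applying a dense transform to many cuts before measuring the noise. We leave open the factor $\log p$ between the two parts of Theorem 2, and whether the upper bound in Theorem 3 can be attained with a bounded number of cuts per coordinate.
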